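# TIME-SPACE TRADEOFFS FOR HIGH-DIMENSIONAL OPTIMIZATION IN DATA STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampling gives streaming algorithms for regression and subspace embeddings that have both small space and linear update time, provided that the stream is much longer than $\mathrm{poly}(1/\varepsilon)$. At higher accuracy sampling discards nothing, and it has been unclear whether the two goals remain compatible.

We determine the entire time-space tradeoff for exact one-pass least squares on a real RAM. With room for $b$ rows beyond the minimum possible memory, the optimal number of multiplications per row is $\Theta(R/b)$, where $R$ is the tensor rank of multiplying a $d\times b$ matrix by a $b\times d$ matrix. The lower bound allows randomization, nonlinear summaries, unlimited decoding time, and amortization over arbitrarily long streams. It follows that recursive least squares is optimal for its memory, and that almost-linear update time is possible in almost-optimal space *if and only if* $\omega=2$. We also prove an unconditional tradeoff for $L_p$ regression for every even $p$. Finally, under the hyperclique hypothesis, we separate streaming from offline running time for high-accuracy $L_p$ regression on the word RAM, by a power of $d$ that grows without bound in $p$.

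## 1 INTRODUCTION

Regression is often performed on data that can be read only once. The $n$ rows of a matrix $\mathbf A\in\mathbb R^{n\times d}$ arrive in a stream, and the algorithm must absorb each row into a small summary before the next one appears. It is judged by the size of the summary and by its *update time*, the amortized work per row.

Space is by now well understood (Cohen-Addad et al., 2023; Wang et al., 2026), and attention has turned to time. Cohen-Addad et al. (2025) and Anonymous (2026) ask whether optimal space can be combined with linear update time. They answer positively for approximate subspace embeddings: a cheap filter discards all but $n^{1-\Omega(1)}$ rows, so the expensive processing becomes a lower-order term. In their regime, streaming is as fast as offline computation.

A sample must contain about $1/\varepsilon^2$ rows, however, so filtering stops helping once $\varepsilon\le n^{-1/2}$. Small summaries still exist there. For even $p$, the $O(d^p)$ moments of degree $p$ determine every norm $\|\mathbf A\theta\|_p$ exactly. (For other $p$, space polynomial in $1/\varepsilon$ is necessary; see Li et al., 2021.) Fast offline algorithms also still exist, with running time $\tilde O(\mathrm{nnz}(\mathbf A)+d^{O(p)})$ and polylogarithmic dependence on $1/\varepsilon$ (Clarkson & Woodruff, 2013; Adil et al., 2021).

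Yet the known one-pass methods with near-optimal space are slow. Recursive least squares (Plackett, 1950) spends $\Theta(d^2)$ time per row, and the known speedups buffer rows at a cost in memory. A better algorithm might keep an implicit summary that is cheap to update, and decode it only at the end. This leads to our question:

*When rows cannot be discarded, what is the least update time achievable in a given amount of space?*

### 1.1 Our Contributions

We introduce a framework that turns a streaming algorithm into an offline algorithm for a batch of rows about as large as its memory. The cost of the offline algorithm depends only on the update time, and not on the time needed to decode the summary.

Our first two theorems concern *exact algorithms* with $S$ real registers, which may use arithmetic, square roots, branching, and randomness. Discrete memory and the final output step are free (Appendix A). Let $M$ be the number of moments on which the answer depends; for least squares, $M=d(d+3)/2$. We show that $S\ge M$, and we call $r=S-M$ the *redundancy*. These results hold for every $n\ge20\max(M,S)$, however large.

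**Least squares.** Let $R(d,b)$ be the tensor rank of multiplying a $d\times b$ matrix by a $b\times d$ matrix. Define $\omega(\kappa)$ by $R(d,\lceil d^\kappa\rceil)=d^{\omega(\kappa)+o(1)}$, so that $\omega=\omega(1)$.

**Theorem 1.1.** *Consider exact least squares, exact $L_2$ subspace embedding, or exact projection-cost preservation. Let $r\ge2$ and $b=1+\lfloor r/d\rfloor$. The least amortized number of multiplications of a one-pass algorithm with redundancy $r$ is*
$$\Theta\big(R(d,b)/b\big).$$
*If $r=\Theta(d^{1+\kappa})$ for a constant $\kappa\ge0$, then the least update time is $d^{\omega(\kappa)-\kappa+o(1)}$.*

| Registers | Optimal update time |
|---|---|
| $M+\Theta(d)$ | $\Theta(d^2)$ |
| $M+d^{1+\kappa}$, $\kappa\le0.32$ | $d^{2-\kappa+o(1)}$ |
| $M+\Theta(d^2)$ | $d^{\omega-1+o(1)}$ |
| $d^{1+\kappa}$, $\kappa\to\infty$ | exponent tends to $1$ |

Figure 1: Points on the tradeoff of Theorem 1.1. Each is both an upper and a lower bound.

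Since $R(d,b)\ge d^2$, the update time is unconditionally $\Omega(d^3/(r+d))$. If space need only be optimal up to small factors, the question is equivalent to the central conjecture on matrix multiplication.

**Corollary 1.2.** *These problems have one-pass algorithms with $d^{2+o(1)}$ registers and $d^{1+o(1)}$ update time if and only if $\omega=2$.*

No reduction that ignores space can give Theorem 1.1. A regression algorithm outputs only $d$ numbers and need never form $\mathbf A^\top\mathbf A$. Moreover, for very tall $\mathbf A$, forming this matrix offline takes only $nd^{1+o(1)}$ time (Lotti & Romani, 1983).

Earlier lower bounds apply to different settings. Larsen et al. (2015) prove at most logarithmic bounds, for nonadaptive turnstile algorithms. Jiang et al. (2023) prove a conditional $d^{2-o(1)}$ bound for least squares when a solution is required after *every* row. Classical time-space tradeoffs for matrix products (Abrahamson, 1991) become trivial once the output fits in memory. Measuring time against redundancy comes from succinct data structures (Gál & Miltersen, 2007). Our matching upper bound is the familiar method of buffering, used for sketches by Alman & Yu (2020); the lower bound is the contribution.

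**$L_p$ regression and subspace embeddings.** Let $C_p(d,b)$ be the number of multiplications needed offline to compute the degree-$p$ moments of $b$ vectors in $\mathbb R^d$.

**Theorem 1.3.** *Fix an even $p\ge4$. For sufficiently large $d$, consider an exact algorithm for $L_p$ regression or $L_p$ subspace embedding that uses $u$ multiplications per row.*

1. *There is a constant $c>0$ such that $r\le cd^p$ implies $u=\Omega(d^{p+1}/(r+d))$. This is tight up to $d^{o(1)}$ for $r=d^{1+\kappa}$ with $0\le\kappa\le0.32$.*
2. *For every $S$, we have $u=\Omega(C_p(d,b)/b)$, where $b=1+\lfloor S/d\rfloor$.*

Part 2 says that an exact algorithm gains nothing from amortizing over more rows than it can store, or from hiding the moments in an implicit form.

**Approximate algorithms.** For $p\ge4$, an obstruction persists for approximate word-RAM algorithms, even with any polynomial amount of space. The *report time* of an algorithm is the time it needs to produce a solution for the current prefix on request, correctly with probability $2/3$. Set $\rho_4=5/3$. For $p\ge6$, let $\rho_p$ be the largest prime $g$ with $g^2+g\le p$, so that $\rho_p=(1-o(1))\sqrt p$.

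**Theorem 1.4.** *For every even $p\ge4$ there is a constant $c$ such that the following holds under the 3-uniform hyperclique hypothesis, for all constants $\delta,C>0$. No algorithm for $(1+n^{-c})$-approximate $L_p$ regression, on integer inputs bounded by $n^c$, has update time $O(d^{\rho_p-\delta})$ and report time $O(n^{1-\delta})$. This remains true for streams with $n\ge d^C$.*

The theorem covers every algorithm with $\mathrm{poly}(d,\log n)$ space whose output step takes time polynomial in that space. Such algorithms exist, and the offline problem takes nearly linear time. Streaming is therefore polynomially slower than offline computation.

**Scope.** Our results are consistent with the sampling algorithms above, which work at lower accuracy. Two questions remain open. We do not know whether Theorem 1.1 extends to approximate word-RAM algorithms. For $p\ge4$ and large polynomial space, we locate the exponent of the update time only between $\rho_p$ and $p/2$.

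## 2 Framework for Update-Time Lower Bounds

Let $f(a)\in\mathbb R^M$ list the relevant monomials of a row $a$, so that the answer depends on $\sum_if(a_i)$. The registers determine this sum through some decoder, which may be arbitrarily expensive.

We avoid the decoder by varying the input while *holding the memory fixed*. Take a short block of rows and perturb it. Then perturb the earlier rows to compensate, so that the registers at the end of the block do not change. On all these inputs the derivative of the decoder is one fixed matrix, and applying it needs only linear instructions. All the nonlinearity of $f$ must therefore come from multiplications inside the block.

> (1) Restrict to an open set of inputs on which the algorithm follows a single path.
>
> (2) Choose a block of rows on which it performs few multiplications.
>
> (3) Fix the registers at the end of the block. This imposes at most $r$ constraints on the block.
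>
> (4) Differentiate, and find an unconstrained offline problem inside the block.

Figure 2: Outline of the lower-bound argument.

Derivative ranks were used to measure information flow by Abelson (1980), and truncated Taylor expansions of programs are due to Strassen (1973). Step (3) lets us combine these ideas without paying for the decoder. The next two lemmas are proved in Appendix B.

**Lemma 2.1.** *Suppose an exact algorithm uses $S$ registers and $u$ multiplications per row, and let $1\le\ell\le n/4$. Then $S\ge M$. Moreover, there are a time $t$ and a point $(P_0,X_0)$ near which the following hold. Here $P$ denotes the first $t$ rows, and $X\in\mathbb R^{\ell\times d}$ denotes the next $\ell$ rows $x_i$, with their labels fixed.*

1. *The registers after row $t$ are an analytic function $\sigma(P)$. After row $t+\ell$ they are $\Psi(P,X)=\Phi(\sigma(P),X)$, where $\Phi$ is an analytic straight-line program with $L\le4\ell u$ multiplications.*
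2. *$D\Psi$ and $D_X\Psi$ have constant rank. The tangent space at $(P_0,X_0)$ of the manifold $\mathcal N=\{\Psi=\Psi(P_0,X_0)\}$ projects onto a subspace $U\subseteq\mathbb R^{\ell\times d}$ of codimension at most $r$.*
3. *There is a fixed matrix $\Lambda$ such that, for all $(P,X)\in\mathcal N$ and all $V\in\mathbb R^{\ell\times d}$,*
$$\Lambda\,D_X\Phi(\sigma(P),X)[V]=\sum_{i=1}^{\ell}Df(x_i)[v_i].\tag{1}$$

**Lemma 2.2.** *Let $U\subseteq\mathbb R^{3b\times d}$ have codimension less than $bd$, and let $h=\lfloor d/2\rfloor$. There are a set $I$ of $b$ rows and a rank-$h$ matrix $W\in\mathbb R^{d\times h}$ such that $Z\mapsto Z_IW$ maps $U$ onto $\mathbb R^{b\times h}$.*

## 3 Least Squares

For $p=2$, differentiating (1) along $\mathcal N$ produces the bilinear map $(Z,V)\mapsto Z^\top V+V^\top Z$ with $Z\in U$. Lemma 2.2 then finds a full matrix product inside this map.

**Lemma 3.1.** *For $p=2$ and $b=1+\lfloor r/d\rfloor$, every exact algorithm has $u\ge R(d,b)/(216b)$.*

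For the upper bound we buffer $\Theta(b)$ rows and add their Gram matrix to the summary. When $r\ll d^2$ there is no room for a second copy of the summary, so we use the in-place accumulation method of Dumas & Grenet (2024).

**Lemma 3.2.** *With redundancy $r\ge2$, the moments of degree two can be maintained with $O(R(d,b)/b)$ multiplications per row. For $r=\Theta(d^{1+\kappa})$, they can be maintained with update time $d^{\omega(\kappa)-\kappa+o(1)}$.*

These lemmas give Theorem 1.1. Their proofs are in Appendix C.

## 4 $L_p$ Regression and Subspace Embeddings

For larger $p$ we use (1) in two ways. First, its left side stays in a fixed space of dimension at most $L+\ell d$, whereas its right side spans $\Omega(d^p)$ dimensions. This gives the unconditional tradeoff.

Second, choosing $v_i=x_i$ turns the right side into the moments themselves, by Euler's identity. A constant number of Newton steps places a prescribed batch of rows on $\mathcal N$ to sufficient order, and each step evaluates $\Phi$ once. This gives the reduction to the offline problem. Appendix D proves both parts of Theorem 1.3.

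## 5 Approximate Algorithms

For Theorem 1.4, we encode a hypergraph in a matrix whose degree-$p$ moments count cliques, in the style of clique embeddings (Fan et al., 2023). A regression algorithm reveals only a minimizer, so we append rows that move the minimizer to chosen points and read the gradient there. The reduction never rewinds the stream, and so it applies to amortized time bounds.

**Lemma 5.1.** *Let $p\ge4$ be even, let $\mathbf A$ be a $0/1$ matrix with at most $n$ rows and zero labels, and let $c_1,\dots,c_J\in\{-1,0,1\}^d$, where $d,J\le n$. One can append $J$ groups of $2d$ integer rows, bounded by $n^{O_p(1)}$ and fixed in advance, with the following property. From any $(1+n^{-O_p(1)})$-approximate solution after group $s$, the value $\|\mathbf Ac_s\|_p^p$ can be computed in $O(dJ)$ time.*

The lemma and the theorem are proved in Appendix E.

## REFERENCES

H. Abelson. Lower bounds on information transfer in distributed computations. *J. ACM*, 1980.

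K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *JCSS*, 1991.

D. Adil, B. Bullins, R. Kyng, and S. Sachdeva. Almost-linear-time weighted $\ell_p$-norm solvers in slightly dense graphs via sparsification. *ICALP*, 2021.

J. Alman and H. Yu. Faster update time for turnstile streaming algorithms. *SODA*, 2020.

Anonymous. Fast streaming algorithms for high-dimensional optimization. Submission to ICLR 2027, 2026.

P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

K. L. Clarkson and D. P. Woodruff. Low rank approximation and regression in input sparsity time. *STOC*, 2013.

V. Cohen-Addad, D. P. Woodruff, and S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. *FOCS*, 2023.

V. Cohen-Addad, L. Wang, D. P. Woodruff, and S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. arXiv:2504.16229, 2025.

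J.-G. Dumas and B. Grenet. In-place accumulation of fast multiplication formulae. *ISSAC*, 2024.

A. Z. Fan, P. Koutris, and H. Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. *ICALP*, 2023.

A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theor. Comput. Sci.*, 2007.

S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.

K. G. Larsen, J. Nelson, and H. L. Nguyễn. Time lower bounds for nonadaptive turnstile streaming algorithms. *STOC*, 2015.

Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.*, 2021.

A. Lincoln, V. Vassilevska Williams, and R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theor. Comput. Sci.*, 1983.

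R. L. Plackett. Some theorems in least squares. *Biometrika*, 1950.

V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 1973.

V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. *SODA*, 2024.

L. Wang, D. P. Woodruff, S. Xie, and S. Zhou. Space-optimal streaming algorithms via efficient encodings. arXiv:2611.40650, 2026.

## A PRELIMINARIES

**Problems.** Throughout, $d\ge2$ and $p$ is an even constant.

- In *$L_p$ regression*, each row $a_i$ carries a label $y_i$, and the output minimizes $\|\mathbf A\theta-y\|_p^p$. The map $f$ lists the degree-$p$ monomials in $(a,y)$ other than $y^p$, so $M=\binom{d+p}{p}-1$.
- An *exact $L_p$ subspace embedding* is any output that determines $\|\mathbf A\theta\|_p$ for all $\theta$. The map $f$ lists the degree-$p$ monomials in $a$, so $M=\binom{d+p-1}{p}$.
- An *exact projection-cost preservation* determines $\|\mathbf A-\mathbf A\Pi\|_F^2$ for all orthogonal projections $\Pi$ of a given rank between $1$ and $d-1$. Here $f$ is as for $L_2$ embeddings.

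We write $F(A)$ for the sum of $f$ over the rows of an input $A$.

**Exact algorithms.** An operand is a register, a real constant, or an entry of the current row. An instruction writes $\alpha v+\beta w$, $vw$, $v/w$, or $\sqrt v$ to a register, where $v,w$ are operands and $\alpha,\beta$ are constants. We count the last three kinds as *multiplications*. The algorithm may also branch on the sign or the integer part of an operand, or advance to the next row. *Time* counts all instructions.

For each $n$ and $d$, a deterministic algorithm is a tree of such instructions. It halts on every input and never performs an undefined operation. Its output is an arbitrary function of the final node and the registers.

A randomized algorithm is a distribution over trees that is correct with probability at least $2/3$ on every input; success and cost are assumed measurable. Its amortized cost is $u$ if its expected total cost is at most $nu$ on every input.

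**Tensor rank.** The rank of a bilinear map is the least number of products, each of a linear form in one argument and a linear form in the other, whose span contains its coordinates. Composition with linear maps does not increase rank. We use the following facts.

- $R(d,b)\ge\max(d^2,db)$, and $R(d,\lceil d^\kappa\rceil)=d^{\omega(\kappa)+o(1)}$ (see Bürgisser et al., 1997).
- $\omega(\kappa)=2$ for $\kappa\le0.32$ (Vassilevska Williams et al., 2024).
- $\omega(\kappa)-\kappa\to1$ as $\kappa\to\infty$ (Lotti & Romani, 1983).

**Hypothesis A.1** (Lincoln et al., 2018). *For every $k\ge4$ and $\delta>0$, no randomized word-RAM algorithm detects a $k$-clique in an $m$-vertex 3-uniform hypergraph in time $O(m^{k-\delta})$.*

We repeatedly use that a nonzero analytic function on a ball vanishes only on a null set. In particular, an analytic matrix has locally constant rank almost everywhere.

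**Lemma A.2.** *For almost every input $A_0$, there is an analytic map $\phi$ on a neighborhood of $F(A_0)$ such that:*

1. *on inputs $A$ near $A_0$, a correct output determines $\phi(F(A))$;*
2. *if $D\phi(G)E=0$ for all $G$ in a nonempty open set, then $E=0$.*

*Proof.* For embeddings, the coefficients of the polynomial $\|\mathbf A\theta\|_p^p$ give $F(A)$. For projection costs, the values $\mathrm{tr}(\mathbf A^\top\mathbf A(\mathbb I-\Pi))$ give $F(A)$, because the matrices $\mathbb I-\Pi$ span the symmetric matrices. In both cases we take $\phi$ to be the identity.

For regression, there is a linear bijection $G\mapsto Q_G$ from $\mathbb R^M$ to the polynomials of degree at most $p$ without constant term, satisfying
$$Q_{F(A)}(\theta)=\|\mathbf A\theta-y\|_p^p-\|y\|_p^p.$$
For almost every input, any $d$ rows are independent and no $d+1$ residuals vanish together. Since $n\ge2d$, the Hessian of this convex polynomial is then positive definite.

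The implicit function theorem gives an analytic critical point $\phi(G)$ of $Q_G$, which is the unique minimizer when $G=F(A)$. It satisfies
$$D\phi(G)E=-\big(\nabla^2Q_G(\phi(G))\big)^{-1}\nabla Q_E(\phi(G)).$$
Taking $Q_E$ linear shows that $D\phi$ is surjective, so $\phi$ is an open map. The assumption in part 2 therefore makes $\nabla Q_E$ vanish on an open set, and $E=0$. □

## B Framework for Update-Time Lower Bounds

*Proof of Lemma 2.1.*

**A single path.** Call an input *regular* for a tree if the following hold on some neighborhood of it:

- the tree follows one path;
- all computed values are analytic;
- each square root has an argument that is either positive or identically zero.

Almost every input is regular, by induction on the depth. Indeed, on a ball where the earlier instructions are fixed, each operand is either constant or takes integer values only on a null set.

Draw the input from a Gaussian distribution. By Markov's inequality, with probability at least $1/6$ the algorithm is correct and performs at most $2nu$ multiplications. Hence there are a tree and a ball of inputs on which the tree follows one path with at most $2nu$ multiplications, and is correct on a set $\Omega$ of positive measure. We choose the ball so that the three conditions above and Lemma A.2 hold throughout it.

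Replace the identically zero square roots by the constant $0$. Each segment of the path is now a straight-line program that is analytic near the values its inputs take. Let $\sigma_t$ denote the registers after row $t$, and let $F_t$ denote the moments of the first $t$ rows.

**The final registers.** On $\Omega$, the map $\psi=\phi\circ F$ is a function of $\sigma_n$. By the constant rank theorem, almost all of the ball is covered by countably many analytic coordinate boxes $(\xi,\zeta)$ in which $\sigma_n$ depends only on $\xi$ and $\ker D\sigma_n$ consists of the $\zeta$-directions. One such box meets $\Omega$ in positive measure.

By Fubini's theorem, for a positive-measure set of $\xi$, the map $\psi(\xi,\cdot)$ is constant on a set of positive measure, and hence is constant. By analyticity, $D_\zeta\psi=0$ on the whole box. Thus
$$\ker D\sigma_n\subseteq\ker D\psi\tag{2}$$
on an open set. We shrink this set to a product of balls, one for each row.

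**The intermediate registers.** No nontrivial linear combination of the coordinates of $f$ is constant, so the ranges of $Df$ at $M$ suitable points span $\mathbb R^M$. Hence $F$, applied to at least $M$ rows, has rank $M$ almost everywhere.

Let $M\le t\le n-M$, and let $\dot P\in\ker D\sigma_t(P)$. The final registers depend on $P$ only through $\sigma_t$. So for every suffix $P'$ in our product set, (2) gives
$$D\phi\big(F_t(P)+F(P')\big)\,DF_t(P)\dot P=0.$$
The values $F(P')$ cover an open set, so Lemma A.2 gives $DF_t(P)\dot P=0$.

Choose a base input near which all these $DF_t$ have rank $M$, and the derivative of each $\sigma_t$ with respect to each interval of rows has constant rank. We have shown that $\ker D\sigma_t\subseteq\ker DF_t$. The constant rank theorem therefore gives analytic maps $g_t$, defined on open subsets of $\mathbb R^S$, with $F_t=g_t\circ\sigma_t$ near the base input. In particular, $S\ge M$.

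**The block.** Between rows $M$ and $n-M$ there are at least $\lfloor0.9n/\ell\rfloor\ge n/(2\ell)$ disjoint blocks of $\ell$ rows. One of them, beginning after row $t$, uses $L\le4\ell u$ multiplications. This proves part 1.

With $g=g_{t+\ell}$, we have
$$g(\Psi(P,X))=F_t(P)+\sum_{i=1}^\ell f(x_i).\tag{3}$$
Differentiating (3) in $P$ shows that $D_P\Psi$ has rank at least $M$. The tangent space of $\mathcal N$ is $\ker D\Psi$, and it projects onto
$$U=\{Z:\ D_X\Psi[Z]\in\operatorname{range}D_P\Psi\}.$$
This subspace has codimension at most $S-M$, which proves part 2.

Finally, differentiate (3) in $X$. On $\mathcal N$, the matrix $Dg(\Psi(P,X))$ equals the constant $\Lambda=Dg(\Psi(P_0,X_0))$. This gives (1). □

*Proof of Lemma 2.2.* Let $E_i\subseteq\mathbb R^d$ consist of the $i$-th rows of those matrices in $U^\perp$ whose later rows vanish. Then $\sum_i\dim E_i=\dim U^\perp<bd$, so fewer than $2b$ indices have $\dim E_i>d/2$.

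Let $I$ consist of $b$ of the other indices. Choose $W$ generically, so that its column space meets $E_i$ only in $0$ for every $i\in I$.

If the map is not onto, there is a nonzero $B\in\mathbb R^{b\times h}$ such that $BW^\top$, padded with zero rows outside $I$, lies in $U^\perp$. Its last nonzero row lies both in some $E_i$ with $i\in I$ and in the column space of $W$. This is a contradiction. □

## C Least Squares

*Proof of Lemma 3.1.* Apply Lemma 2.1 with $\ell=3b$. We first show that the bilinear map $D^2\Phi$ at the base point has rank at most $2L$. An instruction $\gamma(v,w)$ has second derivative
$$\gamma_v\,D^2v[\xi,\eta]+\gamma_w\,D^2w[\xi,\eta]+\big(Dv[\xi],Dw[\xi]\big)\,\nabla^2\gamma\,\big(Dv[\eta],Dw[\eta]\big)^\top.$$
The last term is a sum of two products of linear forms, and it vanishes for linear instructions. By induction, all second derivatives lie in the span of $2L$ products.

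For $Z\in U$, choose $\dot P$ depending linearly on $Z$ so that $(\dot P,Z)$ is tangent to $\mathcal N$. Differentiating (1) in this direction gives
$$\Lambda\,D^2\Phi\big[(D\sigma\,\dot P,Z),(0,V)\big]=\sum_iD^2f(x_i)[z_i,v_i].$$
The coordinates of $f$ include every quadratic monomial in the row. Hence the map
$$(Z,V)\mapsto Z^\top V+V^\top Z,\qquad Z\in U,\quad V\in\mathbb R^{\ell\times d},$$
has rank at most $2L$.

Since $r<bd$, Lemma 2.2 supplies $I$ and $W$. Since $2h\le d$, there are $N\in\mathbb R^{h\times d}$ and $W'\in\mathbb R^{d\times h}$ with $NW=0$ and $NW'=\mathbb I_h$.

Given $B,B'\in\mathbb R^{b\times h}$, choose $Z\in U$ linearly in $B$ with $Z_IW=B$. Let $V_I=B'N$, and let the other rows of $V$ be zero. Then
$$W^\top(Z^\top V+V^\top Z)W'=B^\top B'.$$
Thus $R(h,b)\le2L\le24bu$. Since $d\le3h$, block multiplication gives $R(d,b)\le9R(h,b)\le216bu$. □

*Proof of Lemma 3.2.* Treat the label, if there is one, as an extra column. Keep two scratch registers, and buffer $\lfloor(r-2)/(d+1)\rfloor$ rows. Together with the current row, these form a batch of $\Theta(b)$ rows.

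Evaluate an optimal rank decomposition for this batch one term at a time. For each term, form its two linear forms, multiply them, and add the appropriate multiples of the product to the moments. This takes $O(R(d,b))$ multiplications per batch.

We now count all instructions. For $\kappa=0$, direct updates suffice. For $\kappa>0$, fix $\delta>0$ and choose a constant $q$ so large that $q'=\lceil q^\kappa\rceil$ and $\tau=R(q,q')$ satisfy
$$q'\le q^{\kappa(1+\delta)},\qquad\tau\le q^{\omega(\kappa)+\delta}.$$

**In-place products.** Consider the update $C\mathrel{+}=AB$, where $A$ is $q^j\times q'^j$ and $B$ is $q'^j\times q^j$. Partition the matrices into blocks according to the rank-$\tau$ decomposition. A term of the decomposition adds $\gamma_e(\sum\alpha_iA_i)(\sum\beta_iB_i)$ to each block $C_e$, and we may normalize some $\gamma_{e_0}$ to $1$. We execute the term as follows.

1. Overwrite a block of $A$ having a nonzero coefficient with $\sum\alpha_iA_i$, and do the same for $B$.
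2. Subtract $\gamma_eC_{e_0}$ from $C_e$ for every $e\ne e_0$.
3. Recursively add the product of the two overwritten blocks to $C_{e_0}$.
4. Add $\gamma_eC_{e_0}$ to $C_e$ for every $e\ne e_0$, and undo step 1.

This uses $O(1)$ extra registers. Since $\tau\ge\max(q^2,qq')$, it takes $O((j+1)\tau^j)$ time, which is $O((j+1)(\tau/q')^j)$ per row.

**Tiling the summary.** Let $k$ be maximal such that $q^k\le d$ and $q'^k$ rows fit in the buffer. Then $q^k=\Omega(d^{1-\delta})$. Update the diagonal moments directly. Tile the strict upper triangle by maximal aligned squares of side $q^j$, with $j\le k$. The two operands of each tile are disjoint sets of buffer columns.

There are $O((d/q^k)^2)$ tiles of side $q^k$. For $j<k$ there are $O(d/q^j)$ tiles of side $q^j$, because their parent squares meet the boundary of the triangle. Since $\tau/q'\ge q$, the time per row is
$$O\big(k^2(d/q^k)^2(\tau/q')^k\big)=O\big(d^{\omega(\kappa)-\kappa+4\delta}\big).$$
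Letting $\delta$ tend to zero sufficiently slowly proves the lemma. □

*Proof of Corollary 1.2.* If $\omega=2$, apply Lemma 3.2 with $\kappa=1$. Conversely, the assumed space bound gives $b\le d^{1+o(1)}$. By Lemma 3.1,
$$R(d,d)\le\lceil d/b\rceil R(d,b)=O((d+b)u)=d^{2+o(1)}.\qquad\square$$

## D $L_p$ Regression and Subspace Embeddings

Given $W\in\mathbb R^{d\times h}$, let $\pi$ be the linear map with $\pi f(x)=(xW)^{\otimes p}$. Euler's identity gives
$$\pi\,Df(x)[x]=p\,(xW)^{\otimes p}.\tag{4}$$

*Proof of Theorem 1.3, part 1.* Apply Lemmas 2.1 and 2.2 with $b=1+\lfloor r/d\rfloor$ and $\ell=3b$.

Each output of $\Phi$ is a fixed affine combination of the initial registers, the $\ell d$ entries of $X$, and the results of the $L$ multiplications. So all vectors $D_X\Phi[V]$, at all points, lie in one subspace of dimension at most $L+\ell d$.

Fix $i\in I$. In (1), take $v_i=x_i$ and let the other rows of $V$ be zero. By (4), the tensors $(x_iW)^{\otimes p}$ with $(P,X)\in\mathcal N$ span at most $L+\ell d$ dimensions.

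The map $(P,X)\mapsto x_iW$ has a surjective derivative on $\mathcal N$ at the base point, so its image contains an open subset of $\mathbb R^h$. These tensors therefore span all symmetric tensors, and
$$4\ell u+\ell d\ \ge\ \binom{h+p-1}{p}\ \ge\ \frac{(d/3)^p}{p!}.$$
Since $\ell d\le3(r+d)$, the lower bound follows when $c$ is sufficiently small.

For the upper bound, write each monomial with its variables in sorted order, and group the monomials by their first $p-2$ variables. Each of the $O(d^{p-2})$ groups is a triangle of a weighted Gram matrix. We update it by the method of Lemma 3.2, using a second buffer for the weighted rows. The update time is $d^{p-2+\omega(\kappa)-\kappa+o(1)}$, which equals $d^{p-\kappa+o(1)}$ for $\kappa\le0.32$. □

*Proof of Theorem 1.3, part 2.* Apply Lemma 2.1 with $b=1+\lfloor S/d\rfloor$ and $\ell=3b$, and fix $P=P_0$.

Let $\Phi'(X)$ consist of a maximal set of coordinates of $\Phi$ whose gradients in $X$ are independent at $X_0$. Since the rank is constant, $\Phi'(X)=\Phi'(X_0)$ implies $(P_0,X)\in\mathcal N$ for $X$ near $X_0$. Apply Lemma 2.2 to $\ker D\Phi'(X_0)$, whose codimension is at most $S<bd$. Then
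$$\Theta(X)=(\Phi'(X),\,X_IW)$$
has a surjective derivative at $X_0$. Let $K$ be a right inverse of this derivative.

For $B$ near $B_0=(X_0)_IW$, the inverse function theorem gives an analytic solution $X(B)\in X_0+\operatorname{range}K$ of the equation $\Theta(X)=(\Phi'(X_0),B)$. Starting from $X^{(0)}=X_0$, define
$$X^{(j+1)}=X^{(j)}+K\big((\Phi'(X_0),B)-\Theta(X^{(j)})\big).$$
The error $e_j=X^{(j)}-X(B)$ lies in the range of $K$, where $K\,D\Theta(X_0)$ is the identity. Hence $\|e_{j+1}\|=O(\|B-B_0\|\,\|e_j\|)$, and so $\|e_p\|=O(\|B-B_0\|^{p+1})$.

Let $V$ agree with $X^{(p)}$ on the rows in $I$ and vanish elsewhere. By (1) and (4),
$$\frac1p\,\pi\Lambda\,D_X\Phi(\sigma(P_0),X^{(p)})[V]=\sum_{i=1}^bB_i^{\otimes p}+O(\|B-B_0\|^{p+1}).$$
Computing the left side takes $p$ evaluations of $\Phi$ and one directional derivative, for a total of $O(pL)$ multiplications.

Run this program on Taylor series about $B_0$, truncated after degree $p$ and stored by homogeneous components. Each product, quotient, or square root then costs $O_p(1)$ multiplications. The result is exactly the polynomial $\sum_iB_i^{\otimes p}$. Thus $C_p(h,b)=O_p(bu)$.

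Finally, split the $d$ coordinates into $4p$ nearly equal groups. Every monomial uses at most $p$ groups, and for large $d$ these contain at most $h$ coordinates. Therefore $C_p(d,b)\le\binom{4p}{p}C_p(h,b)=O_p(bu)$. □

Applying Lemma 3.2 to the rows $a_i^{\otimes p/2}$, with labels included, gives update time $d^{p/2+\delta}$ in space $d^{O_{p,\delta}(1)}$. This is the upper bound mentioned at the end of Section 1.1.

## E Approximate Algorithms

*Proof of Lemma 5.1.* Write $T(\theta)=\|\mathbf A\theta\|_p^p$. Set $c_0=0$ and $z_s=sc_s-(s-1)c_{s-1}$. For an integer $H$ chosen below, group $s$ contains each unit vector $e_j$ twice, with labels $z_{s,j}+H$ and $z_{s,j}-H$. After this group, the objective is $O_s=T+K_s$, where
$$K_s(\theta)=\sum_{i\le s}\sum_{j\le d}\chi(\theta_j-z_{i,j}),\qquad\chi(t)=(t-H)^p+(t+H)^p.$$

Let $\mu=2p(p-1)H^{p-2}$. Then $\chi''\ge\mu$, so $O_s$ is $\mu$-strongly convex. Also,
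$$\chi'(t)=\mu t+O\big(H^{p-4}(1+|t|)^{p-1}\big).$$
The linear terms cancel in $\nabla K_s(c_s)$, because $\sum_{i\le s}(c_s-z_i)=0$. Consequently there is an integer $\Gamma=n^{O(p)}$, independent of $H\ge1$, such that
$$O_s(c_s)\le\Gamma H^p,\qquad\|\nabla O_s(c_s)\|\le\Gamma H^{p-4}.$$
We may also take $\Gamma$ so that $\|\nabla^2O_s\|\le\Gamma H^{p-2}$ and $\|\nabla^2T\|\le\Gamma$ on the unit ball about $c_s$.

Set $H=10\Gamma$ and $\varepsilon=H^{-2p-3}$. Let $\theta^*$ be the minimizer, and let $\hat\theta$ be a $(1+\varepsilon)$-approximate solution. Strong convexity gives
$$\|\theta^*-c_s\|\le\Gamma/H^2,\qquad\|\hat\theta-\theta^*\|\le\sqrt{\varepsilon\Gamma H^2}\le H^{-p}.$$
It follows that $\|\nabla O_s(\hat\theta)\|\le0.1$ and $\|\nabla T(\hat\theta)-\nabla T(c_s)\|\le0.02$.

The integer vector $\nabla T(c_s)$ is therefore obtained by rounding $-\nabla K_s(\hat\theta)$. This takes $O(dJ)$ operations at $O(\log n)$-bit precision. Finally, $T(c_s)=\langle c_s,\nabla T(c_s)\rangle/p$. □

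*Proof of Theorem 1.4.* We use $p$ subsets $B_1,\dots,B_p$ of $[v]$, each of size $w$, that cover all pairs and satisfy $v/w=\rho_p$. For $p=4$, take
$$\{1,2,3\},\quad\{1,4,5\},\quad\{2,4,5\},\quad\{3,4,5\}.$$
For $p\ge6$, take the lines of the affine plane of order $\rho_p$, repeating lines as needed.

**The matrix.** Suppose the algorithm exists, and consider a 3-uniform hypergraph on $m$ vertices. Call a tuple of vertices a clique if every three of its positions hold an edge. Fix a large constant $t\ge2v+w$. We will detect cliques of size $t+v$.

The matrix $\mathbf A$ has a row for each $t$-tuple $\alpha$. It has a column $(j,\tau)$ for each $j\in[p]$ and each assignment $\tau$ of vertices to $B_j$, so $d=pm^w$. The entry is $1$ if $\alpha$ and $\tau$ together form a clique, and $0$ otherwise. Each row can be generated in $O(d)$ time.

For a $v$-tuple $\beta$, define
$$N(\beta)=\sum_\alpha\prod_{j=1}^p\mathbf A_{\alpha,(j,\beta|_{B_j})}.$$
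A triple of positions in $(\alpha,\beta)$ either lies within $\beta$, or contains at most two positions of $\beta$. In the second case those positions lie in a common block. Hence, when $\beta$ is a clique, $N(\beta)$ counts its extensions to a clique of size $t+v$. It suffices to compute every $N(\beta)$.

By polarization,
$$N(\beta)=\frac1{2^pp!}\sum_{s\in\{\pm1\}^p}\Big(\prod_js_j\Big)\,\Big\|\mathbf A\sum_js_je_{(j,\beta|_{B_j})}\Big\|_p^p.$$
We therefore need $J=2^pm^v$ norms.

**The stream.** Feed $\mathbf A$ to the algorithm, followed by the rows from Lemma 5.1, and request a report after each group. The stream has length $n=m^t+2dJ=\Theta(m^t)$, which is at least $d^C$ when $t$ is large. The constant $c$ comes from Lemma 5.1 and depends only on $p$.

The stream does not depend on the reports. We can thus run $O(\log n)$ independent copies and take a majority vote on each recovered norm, so that all norms are correct with high probability. Up to a logarithmic factor, the total time is
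$$nd^{v/w-\delta}+nd+Jn^{1-\delta}+dJ^2=O\big(m^{t+v-w\delta}+m^{t+w}+m^{t+v-t\delta}+m^{w+2v}\big).$$
Since $w<v$ and $t\ge2v+w$, this is $m^{t+v-\Omega(1)}$, contradicting Hypothesis A.1. □
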